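\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Emergence of Five Factions in Disenfranchisement Elections under the Geometric Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When voters decide who may vote, an electorate with two issue dimensions can be unstable. We determine where this instability leads in a population with no built-in divisions. Draw $n$ voters independently from a rotationally invariant distribution in the plane that avoids an arbitrarily small disc about its center, and let policy be the geometric median of the electorate. Each voter in turn faces a majority vote on her expulsion. Members vote myopically on policy, and turn out independently with a fixed probability strictly between $0$ and $1$. We prove that, with probability tending to one and up to $n^{1-c}$ exceptions, the survivors are exactly the voters in five equally spaced sectors of $36^\circ$. Asymptotically half of the population loses the vote, majorities of the survivors uphold the exclusions, and policy does not move. Without any symmetry assumption, we also show that a nondegenerate planar electorate whose large replicas resist every single expulsion under this rule has $5,9,13,\ldots$ factions.
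\end{abstract}

\section{Introduction}

If the members of a group can vote one another out, who is left at the end? Does a disenfranchised class require a prior division in society, or can voting create the division?

The theory of electorates that choose their own successors includes the work of Barber\`a, Maschler and Shalev \cite{bms}, Roberts \cite{roberts}, and Acemoglu, Egorov and Sonin \cite{aes}. Its long-run predictions typically rest on ordered or acyclic preferences. For large random groups, Alon, Feldman, Mansour, Oren and Tennenholtz \cite{alon} found the limiting composition of a club on a line whose members vote for the nearer of two applicants. Suzuki and Vetta \cite{sv} studied the size of such a club in the plane when admission requires unanimity. Majority rule in the plane is harder, because there is usually no median voter to track \cite{plott,mckelvey}.

Lageschulte and Nishimura \cite{ln} recently introduced franchise elections, in which voters judge an electorate by the policy it would choose. They constructed planar populations that are unstable under every unanimous social choice function, and populations whose electorates cycle. These are designed examples. Their paper asks which populations without a core are unstable, and what should be expected of walks through successive electorates.

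We solve one such walk in the limit of a large population. The voters are a sample from a rotationally invariant distribution that avoids a small disc about its center. Policy is the geometric median, and each voter's membership is put to one majority vote with random turnout. The distribution has a core and favors no direction. Nevertheless, sampling noise grows until the electorate consists of five equal wedges, with the five opposite wedges excluded. The number five depends neither on the radial distribution nor on the turnout rate in $(0,1)$.

There is a simple reason to suspect this number. Expelling a voter pushes policy away from her, so she is defended by those within $90^\circ$ of her. Suppose the density of voters has a ripple $\cos p\theta$. Voters on its crests gain support if $p=1,5,9,\ldots$ and lose support if $p=3,7,\ldots$, by an amount proportional to $1/p$. The movement of the median cancels $p=1$, which leaves $p=5$ as the strongest. This is far from a proof. Majority rule is already nonlinear at the scale of the sampling noise, and patterns with $9,13,\ldots$ wedges also sustain themselves.

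Section 2 states the main theorem, and section 3 counts the factions of stable electorates without assuming symmetry. Section 4 reduces the margin of a vote to a convolution on the circle, and section 5 classifies the self-enforcing patterns. Section 6 shows that the first $O(\sqrt n)$ elections select five wedges, and section 7 shows that the remaining elections preserve them.

Some of our tools are familiar. The convolution is the hemispherical transform \cite{rubin} with its first harmonic removed. The monotone quantity in section 6 is a Hopfield-type energy \cite{hopfield}, and we exclude unstable patterns by the invariant cone method of stable manifold theory. Swenson, Murray and Kar \cite{smk} prove a related avoidance of unstable equilibria for regular finite potential games, a class that does not include our infinite-dimensional system.

\section{Membership Reviews}

Following \cite{ln}, a population is a finite multiset $N\subset\mathbb R^2$ of ideal points, and a voter at $x$ has utility $-|x-y|$ for policy $y$. An electorate $A\subseteq N$ chooses a policy $f(A)$. Throughout, $f$ is the rule that maximizes total utility, the geometric median:
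\[
f(A)=\arg\min_y\sum_{x\in A}|x-y|.
\]
The minimizer is unique unless $A$ is collinear, in which case any fixed choice will do.

\begin{defn}[Margin]
The margin $M(A,x)$ is the number of members of $A$ who strictly prefer $f(A\cup\{x\})$ to $f(A\setminus\{x\})$, minus the number with the opposite strict preference.
\end{defn}

Thus $M(A,x)>0$ means that $A$ would vote to keep or admit $x$.

\begin{defn}[Membership Review]
Let $N=\{x_1,\ldots,x_n\}$ and $A_0=N$. In election $j$, each member of $A_{j-1}$ turns out independently with probability $\tau$ and votes for the preferred electorate among $A_{j-1}$ and $A_{j-1}\setminus\{x_j\}$, abstaining if indifferent. If the latter receives more votes, it becomes $A_j$. Otherwise $A_j=A_{j-1}$. A sole remaining member is never expelled.
\end{defn}

\begin{thm}\label{thm:main}
Let $\mu$ be a rotationally invariant probability measure on $\mathbb R^2$ that gives zero mass to some disc about the origin. There is $c>0$ with the following property. Fix $\tau\in(0,1)$, draw $x_1,\ldots,x_n$ independently from $\mu$, and put $\theta_j=\arg x_j$. With probability tending to $1$ as $n\to\infty$, there is an angle $\varphi$ for which the membership review satisfies:
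\begin{enumerate}
\item[(a)] $A_n$ differs from $\{x_j:\cos5(\theta_j-\varphi)>0\}$ in at most $n^{1-c}$ voters;
\item[(b)] for all but $n^{1-c}$ indices $j$, both $M(A_{j-1},x_j)$ and $M(A_n,x_j)$ have the sign of $\cos5(\theta_j-\varphi)$;
\item[(c)] $|f(A_j)|\le n^{-c}$ for every $j$.
\end{enumerate}
\end{thm}

Part (b) shows that the pattern has true majority support. Nearly every expulsion would also have passed had the whole electorate of the time turned out, and the final electorate would refuse to reverse it.

\section{Counting Factions}

We first show that the arithmetic behind the number five does not come from symmetry. This section is not needed for theorem~\ref{thm:main}.

Let $A$ be a non-collinear electorate and $y=f(A)$. Call $A$ \emph{nondegenerate} if $|A|$ is odd, $y\notin A$, and $\ip{x-y}{H^{-1}(x'-y)}\ne0$ for all $x,x'\in A$, where $H$ is the Hessian of the total distance at $y$. Let $rA$ consist of $r$ copies of $A$.

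\begin{defn}[Faction]
Mark on the circle the directions of the vectors $x-y$ for $x\in A$, together with their antipodes. A faction is a maximal run of voter directions that is not interrupted by an antipode.
\end{defn}

\begin{thm}\label{thm:static}
Let $A$ be nondegenerate, and suppose that $M(rA,x)\ge0$ for all $x\in A$ and all large $r$. Then $A$ has $4k+1$ factions for some $k\ge1$. Every such number occurs.
\end{thm}

\begin{proof}
Removing one copy of $x$ from $rA$ moves policy by $-H^{-1}(x-y)/(r|x-y|)+O(r^{-2})$. Let $\alpha_x=\arg H^{-1/2}(x-y)$ and $m(\theta)=\sum_{x\in A}\sgn\cos(\theta-\alpha_x)$. This linear change of coordinates preserves factions. Away from its jumps, $m$ takes odd values, and $m(\theta+\pi)=-m(\theta)$. For large $r$ we have $M(rA,x)=r\,m(\alpha_x)$. So $m$ is positive at voter directions and negative at their antipodes.

Follow the point $\gamma(\theta)=(m(\theta),m(\theta+\pi/2))$. Its first coordinate jumps up at $\alpha_x-\pi/2$, where the second is positive, and down at $\alpha_x+\pi/2$, where the second is negative. Its second coordinate jumps down at $\alpha_x$, where the first is positive, and up at $\alpha_x+\pi$, where the first is negative. By nondegeneracy the two never jump together. Hence $\gamma$ visits the open quadrants in clockwise order and never turns back.

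Now $\gamma(\theta+\pi/2)$ is $\gamma(\theta)$ turned clockwise by a right angle. So $\gamma$ changes quadrant $4k+1$ times in each quarter of the circle, for some $k\ge0$, and $m$ has $4k+1$ maximal positive arcs. On each of them the second coordinate jumps down, so each contains a voter direction. Likewise each negative arc contains an antipode. There are therefore $4k+1$ factions. If $k=0$, all voters lie in an open half-plane bounded by a line through $y$, and $y$ is not the median.

Finally, in a regular $(4k+1)$-gon each vertex is a faction, and it is defended by $2k+1$ of the vertices.
\end{proof}

\section{The Margin of an Expulsion Vote}

From now on we use the setting of theorem~\ref{thm:main}. Write $e_\theta=(\cos\theta,\sin\theta)$, $\hat x=x/|x|$, and
\[
\ell=\tfrac12\int|x|^{-1}d\mu,\qquad
\Psi_A(y)=\sum_{x\in A}\frac{x-y}{|x-y|},\qquad
H_A=\sum_{x\in A}\frac{I-\hat x\hat x^{T}}{|x|}.
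\]
A \emph{region} is the plane or an intersection of two half-planes, open or closed. A \emph{sampling error} is a quantity
\[
\Bigl|\sum_{i\in J}F(x_i)1_R(x_i)-|J|\int_RF\,d\mu\Bigr|,
\]
where $J$ is an interval of indices, $R$ is a region, and $F$ is $1$, a coordinate of $\hat x$, or an entry of $(I-\hat x\hat x^T)/|x|$. The functions $F1_R$ form a bounded Vapnik--Chervonenkis class. Their sequential empirical process is therefore asymptotically tight and equicontinuous \cite[Theorem 2.12.1]{vw}. We use two consequences. The largest sampling error is $O_P(\sqrt n)$. If $\Delta(\varepsilon)$ is the largest one with $F=1$ and $\mu(R)\le\varepsilon$, then $\Delta(\varepsilon_n)=o_P(\sqrt n)$ whenever $\varepsilon_n\to0$.

Define
\[
\kappa(\theta)=\sgn\cos\theta-\frac4\pi\cos\theta,\qquad
Y_A(\theta)=\sum_{x_i\in A}\kappa(\theta-\theta_i).
\]

\begin{lem}\label{lem:margin}
Suppose $A\subseteq N$ contains $x_{j+1},\ldots,x_n$ and $|A|\ge n/3$. Suppose also that $|\Psi_A(0)|\le n\varepsilon$ and $\|H_A-|A|\ell I\|\le n\varepsilon$, where $\varepsilon\ge n^{-1/2}$ is sufficiently small. Then $f(A)=O(\varepsilon)$, and for every $i$,
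\[
M(A,x_i)=Y_A(\theta_i)+O\bigl(j\varepsilon+n\varepsilon^2+\Delta(C\varepsilon)\bigr).
\]
All constants depend only on $\mu$.
\end{lem}

\begin{proof}
There are no voters near the origin, so there $D\Psi_A(y)=-|A|\ell I+O(n\varepsilon+n|y|)$. The same holds with one voter added or removed. By the inverse function theorem, $y_+=f(A\cup\{x_i\})$ and $y_-=f(A\setminus\{x_i\})$ both equal $\Psi_A(0)/(|A|\ell)+O(\varepsilon^2)$.

The function $\Psi_{A\cup\{x_i\}}$ vanishes at $y_+$ and equals $\hat x_i+O(\varepsilon)$ at $y_-$. So $y_+-y_-$ has direction $\theta=\theta_i+O(\varepsilon)$. Thus $M(A,x_i)=\sum_{x\in A}\sgn(\ip{x}{e_\theta}-b)$, where
\[
b=\tfrac12\ip{y_++y_-}{e_\theta}=\frac{\ip{\Psi_A(0)}{e_\theta}}{|A|\ell}+O(\varepsilon^2).
\]
A region $R$ of measure $O(\varepsilon)$ contains $|A|\mu(R)+O(j\varepsilon+\Delta(C\varepsilon))$ members of $A$. The strip between the lines $\ip{x}{e_\theta}=0$ and $\ip{x}{e_\theta}=b$ has measure $\pi^{-1}\int\arcsin(|b|/|x|)\,d\mu=2\ell|b|/\pi+O(|b|^3)$. Up to the stated error, the margin is therefore
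\[
\sum_{x\in A}\sgn\ip{x}{e_\theta}-\frac4\pi\ip{\Psi_A(0)}{e_\theta}=Y_A(\theta).
\]
Replacing $\theta$ by $\theta_i$ changes the second term by $O(n\varepsilon^2)$. It changes the first by twice the difference between the counts in two opposite wedges of equal measure $O(\varepsilon)$. Both changes are within the stated error.
\end{proof}

Let $\T=\mathbb R/2\pi\mathbb Z$ and $\ip uv=\int_\T uv\,d\theta$. Call $u$ \emph{antipodal} if $u(\theta+\pi)=-u(\theta)$. Define the symmetric operator
\[
Ku(\theta)=\frac14\int_\T\kappa(\theta-\theta')u(\theta')\,d\theta'.
\]
Since $|\kappa|\le1$, we have $\|Ku\|_\infty\le\|u\|_1$. Put $\chi_p=(-1)^{(p-1)/2}$ for odd $p>0$. The Fourier series of $\sgn\cos\theta$ shows that $K$ multiplies $e^{\pm ip\theta}$ by $\chi_p/p$ for odd $p\ge3$ and annihilates all other harmonics. If $\Pi$ is projection onto the first harmonics, then for antipodal $u$,
\begin{equation}\label{eq:deriv}
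(Ku)'(\theta)=(u-\Pi u)(\theta+\pi/2).
\end{equation}

For $k\in\{5,9,13,\ldots\}$, let $\sigma_{k,\varphi}(\theta)=\sgn\cos k(\theta-\varphi)$, and let $Z$ be its set of $2k$ zeros. By \eqref{eq:deriv}, $K\sigma_{k,\varphi}$ is the triangular wave $\sigma_{k,\varphi}(\theta)\operatorname{dist}(\theta,Z)$. Write $\varsigma_\beta=\pm1$ for its slope at $\beta\in Z$. Movements of the zeros will be governed by the symmetric matrix
\[
(La)_\beta=\frac12\sum_{\beta'\in Z}\kappa(\beta-\beta')a_{\beta'}.
\]
Each difference $\beta-\beta'$ is at least $\pi/2k$ from the jumps of $\kappa$. The vectors $(e^{\pm ip\beta})_{\beta\in Z}$ with $0\le p\le k$ diagonalize $L$. Summing a geometric series gives eigenvalue $0$ for even $p$, and
\begin{equation}\label{eq:eig}
\lambda_1=\frac1{\sin(\pi/2k)}-\frac{2k}\pi\in(0,\tfrac12),\qquad
\lambda_p=\frac{\chi_p}{\sin(p\pi/2k)}\quad(p=3,5,\ldots,k).
\end{equation}
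The eigenvalue $\lambda_k=1$ has eigenvector $\varsigma$ and corresponds to rotating the pattern.

\section{Self-Enforcing Patterns}

A pattern of inclusion $\sigma$ enforces itself if it has the sign of the margin $K\sigma$ that it creates. The next theorem shows that all such patterns with a nonzero margin are regular.

\begin{thm}\label{thm:rigid}
Let $\sigma$ be antipodal with $|\sigma|\le1$, and let $m=K\sigma$. Suppose $m\not\equiv0$ and $\sigma=\sgn m$ almost everywhere on $\{m\ne0\}$. Then $\sigma=\sigma_{k,\varphi}$ almost everywhere, for some $\varphi$ and some $k\in\{5,9,13,\ldots\}$.
\end{thm}

\begin{proof}
Rotate so that $\Pi\sigma=\alpha\cos\theta$. Let the subscripts $1$ and $2$ denote evaluation at $\theta$ and at $\theta+\pi/2$. By \eqref{eq:deriv},
\begin{equation}\label{eq:sys}
m_1'=\sigma_2+\alpha\sin\theta,\qquad m_2'=-\sigma_1+\alpha\cos\theta.
\end{equation}
The main step is to prove that $\alpha=0$. Put $a=|m_1|$, $b=|m_2|$ and $h=a+b$. By Cauchy--Schwarz, $a,b\le\|\kappa\|_1/4\le\sqrt{4\pi^2-32}/4<0.7$. Define
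\begin{gather*}
T(h)=\tan(\tfrac\pi4+\tfrac h2),\qquad E(t,h)=1+t-\cos t-T(h)\sin t,\\
U=\sigma_2\cos\theta,\qquad V=\sigma_1\sin\theta,\qquad F=E(b,h)U+E(a,h)V.
\end{gather*}
Since $E(0,h)=0$, we may regard $F$ as a Lipschitz function of $(m_1,m_2,\theta)$, smooth on each closed quadrant.

Where $m_1m_2\ne0$, put $\omega=\sigma_1\sigma_2$. Then
\[
a'=\omega+\alpha V,\quad b'=-\omega+\alpha U,\quad U'=-\omega V,\quad V'=\omega U.
\]
The identity $T(h)(\cos b-\sin a)=\cos a+\sin b$ gives $E(a,h)-\partial_tE(b,h)=a$, and the same holds with $a$ and $b$ exchanged. Using also $T'=1/(1-\sin h)$, we obtain
\begin{equation}\label{eq:key}
F'=m_1\cos\theta-m_2\sin\theta-\alpha q,
\end{equation}
where
\[
q=\frac{(\sin h-1+\cos a)U^2+(\sin a+\sin b)UV+(\sin h-1+\cos b)V^2}{1-\sin h}.
\]

This form is positive definite when $h>0$. Indeed $\sin a+\sin b\le2\sin(h/2)$, so by symmetry it suffices to check that $\sin h-\sin(h/2)-1+\cos a>0$. This expression is concave in $h\in[a,1.4]$. At $h=1.4$ it exceeds $0.34-0.24$. At $h=a$ it equals $\sin\frac a2\,(2\cos\frac a2-2\sin\frac a2-1)$, which is positive for $0<a\le0.7$ and zero for $a=0$.

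At almost every point where $m_2=0\ne m_1$, we have $m_2'=0$. Only the partial derivatives of $F$ in $m_1$ and $\theta$ then contribute, and these agree in the two adjacent quadrants. Averaging the formulas for $\sigma_2=\pm1$ with weights $(1\pm\sigma_2)/2$ gives \eqref{eq:key}, again with some $q>0$. The case $m_1=0\ne m_2$ is the same. Almost everywhere on $\{h=0\}$, \eqref{eq:key} holds with $q=0$. Now integrate \eqref{eq:key} over $\T$. Since $m$ has no first harmonic, $\alpha\int q=0$. Hence $\alpha=0$.

By \eqref{eq:sys}, $h'=\sigma_1m_1'+\sigma_2m_2'=0$ almost everywhere, so $h$ is a positive constant. The point $(m_1,m_2)$ runs clockwise around the square $|m_1|+|m_2|=h$, taking time $h$ for each side. Increasing $\theta$ by $\pi/2$ turns this point clockwise by a right angle. So $\pi/2=kh$ with $k\equiv1\pmod4$, and $\sigma$ is a square wave of frequency $k$. Finally $k\ne1$ because $\Pi\sigma=0$.
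\end{proof}

\section{Franchise Dynamics}

Call a reviewed voter $x_i$ \emph{misplaced} for $\varphi$ if she was expelled although $\sigma_{5,\varphi}(\theta_i)>0$, or kept although $\sigma_{5,\varphi}(\theta_i)\le0$. Let $\delta_j(\varphi)$ be the fraction of $x_1,\ldots,x_j$ who are misplaced. We show that $\inf_\varphi\delta_j(\varphi)$ is likely to be small when $j$ is a large multiple of $\sqrt n$.

Let $g(w)=2\Pr\bigl(\xi\le\pi^{-1}w\sqrt{\tau/(1-\tau)}\bigr)-1$, with $\xi$ standard normal. This is a smooth, odd, increasing function with limits $\pm1$. On the space of continuous antipodal functions, consider the equation
\begin{equation}\label{eq:flow}
m(s)=m_0+KS(s),\qquad S(s)=\int_0^sg(m(r))\,dr.
\end{equation}
Its vector field is smooth and globally Lipschitz, so it has a unique solution for each $m_0$. We start it from the continuous Gaussian process
\[
m_0(\theta)=2\sqrt2\sum_{p=3,5,7,\ldots}\frac{\xi_p\cos p\theta+\xi_p'\sin p\theta}p,
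\]
where the $\xi_p,\xi_p'$ are independent standard normals. Put $d_k(s)=\min_\varphi\|S(s)/s-\sigma_{k,\varphi}\|_1$.

\begin{lem}\label{lem:fluid}
For each $T>0$, $\inf_\varphi\delta_{\lceil T\sqrt n\rceil}(\varphi)$ converges in distribution to $d_5(T)/4\pi$.
\end{lem}

\begin{proof}
Let $m^n(s)=\pi n^{-1/2}Y_{A_{\lfloor s\sqrt n\rfloor}}$. By Donsker's theorem and the Fourier series of $\kappa$, $m^n(0)$ converges in distribution to $m_0$ in the uniform norm. For $j\le T\sqrt n$, lemma~\ref{lem:margin} applies with $\varepsilon=O_P(n^{-1/2})$, and its error is $o_P(\sqrt n)$. Given all positions and the earlier elections, the tally in an election with margin $M$ has mean $\tau M$ and variance $\tau(1-\tau)n(1+o_P(1))$. By the Berry--Esseen theorem, the conditional probability of expelling $x_{j+1}$ is
\[
\tfrac12\bigl(1-g(m^n(j/\sqrt n,\theta_{j+1}))\bigr)+o_P(1),
\]
uniformly in $j$.

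Place mass $n^{-1/2}$ at $(j/\sqrt n,\theta_j)$ for each $j\le T\sqrt n$. These measures converge to $ds\,d\theta/2\pi$. Let $\nu_n$ be the part carried by expelled voters. Along any subsequence on which $(m^n(0),\nu_n)$ converges in distribution, the limit of $\nu_n$ has the form $\rho\,ds\,d\theta/2\pi$ with $0\le\rho\le1$. As this density is bounded, $m^n$ converges jointly, in the uniform norm, to the continuous function $m(s)=m_0-2\int_0^sK\rho(r)\,dr$.

The expulsion indicators minus their conditional probabilities are martingale differences. They contribute $O_P(n^{-1/4})$ to the integral of any continuous function against $\nu_n$. Hence $\rho=(1-g(m))/2$, and $m$ solves \eqref{eq:flow}. Misplaced voters therefore have limiting density $|g(m)-\sigma_{5,\varphi}|/4\pi$, and their mass converges uniformly in $\varphi$. Since $|g|\le1$, this mass is $\|S(T)-T\sigma_{5,\varphi}\|_1/4\pi$.
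\end{proof}

\begin{thm}\label{thm:flow}
Almost surely, $d_5(s)\to0$ as $s\to\infty$.
\end{thm}

This follows from the next two lemmas.

\subsection{The Symmetry Breaks}

\begin{lem}
Almost surely, $d_k(s)\to0$ for some $k\in\{5,9,13,\ldots\}$.
\end{lem}

\begin{proof}
Let $G(w)=\int_0^wg$, and put
\[
\Gamma(s)=\int_\T G(m(s)),\qquad
\Phi(s)=\int_0^s\ip{m(r)}{g(m(r))}\,dr=\tfrac12\ip{m_0+m(s)}{S(s)}.
\]
Then $\Gamma'=\ip{g(m)}{Kg(m)}$ is bounded, and $\Gamma''=2\int g'(m)(Kg(m))^2\ge0$. Since $\Gamma\ge0$, the derivative $\Gamma'$ increases to a limit $Q\ge0$.

Suppose first that $Q>0$. Both $G(w)$ and $wg(w)$ equal $|w|+O(1)$, so $\|m(s)\|_1/s\to Q$ and $2\Phi(s)/s^2\to Q$. Let $\sigma$ be a weak $L^2$ limit of $S(s)/s$ along a sequence $s\to\infty$. Since $K$ is compact, $\ip\sigma{K\sigma}=Q=\|K\sigma\|_1$. By theorem~\ref{thm:rigid}, $\sigma=\sigma_{k,\varphi}$, and $k$ is determined by $Q=\pi^2/2k$. Along the sequence, $\|S/s-\sigma\|_1=\ip{\sigma-S/s}\sigma\to0$. Hence $d_k(s)\to0$.

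It remains to show that the event $\mathcal E=\{Q=0\}$ is null. On $\mathcal E$ the function $\Gamma$ is nonincreasing. By convexity of $G$, for $r\le s$,
\[
\ip{m(s)-m(r)}{g(m(r))}\le\Gamma(s)-\Gamma(r)\le0.
\]
Integrating in $r$ gives $\ip{m(s)}{S(s)}\le\Phi(s)$. Also $G(w)\le wg(w)$ and $g(w)^2\le Cwg(w)$. So on $\mathcal E$,
\begin{equation}\label{eq:three}
\Phi(s)\le\ip{m_0}{S(s)},\qquad s\Gamma(s)\le\Phi(s),\qquad\|S(s)\|_2^2\le Cs\Phi(s).
\end{equation}

For a set $P$ of odd frequencies in $[3,2s]$, let $m_P$ be the corresponding part of $m_0$. Let $v_P$ have the same frequencies and satisfy $Kv_P=m_P$. Then
\begin{equation}\label{eq:area}
\ip{v_P}{m(s)}-\ip{m_P}{S(s)}=\ip{v_P}{m_0}=8\pi\sum_{p\in P}\frac{\chi_p(\xi_p^2+\xi_p'^2)}p.
\end{equation}
The Gaussian polynomial $v_P$ has $\|v_P\|_2=O_P(\sqrt s)$ and $\|v_P\|_\infty=O_P(\sqrt{s\log s})$. Since $G(w)$ is at least a constant times $\min(w^2,|w|)$, splitting the integral at $|m|=1$ gives
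\begin{equation}\label{eq:test}
|\ip{v_P}{m(s)}|\le O_P(1)\sqrt{s\Gamma(s)}+o_P(1)\,s\Gamma(s).
\end{equation}

First let $P$ contain all odd frequencies in $[3,s]$. The signs $\chi_p$ alternate, so the sum in \eqref{eq:area} has bounded mean and variance. Also $\|m_0-m_P\|_2=O_P(s^{-1/2})$. On $\mathcal E$, \eqref{eq:three}--\eqref{eq:test} give
\[
\Phi(s)\le O_P(1)\sqrt{\Phi(s)}+o_P(1)\Phi(s)+O_P(1).
\]
Thus $\Phi(s)1_{\mathcal E}$ is tight. It is increasing in $s$, so $\Phi(\infty)<\infty$ almost surely on $\mathcal E$. Then $\Gamma$ and $\|g(m)\|_2^2$ are integrable in time, which implies $s\Gamma(s)\to0$ and $\|S(s)\|_2=o(\sqrt s)$.

Now let $P$ consist of the $p\in[s,2s]$ with $p\equiv1\pmod4$. Then $\|m_P\|_2=O_P(s^{-1/2})$, so the left side of \eqref{eq:area} tends to $0$ in probability on $\mathcal E$. The right side tends to $4\pi\log2$. Hence $\mathcal E$ is null.
\end{proof}

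\subsection{Nine or More Factions Do Not Occur}

\begin{lem}
For each $k\in\{9,13,\ldots\}$, the event $d_k(s)\to0$ has probability zero.
\end{lem}

\begin{proof}
Constants in this proof depend only on $k$, and $p$ ranges over the odd numbers in $[1,k]$. Fix $\gamma$ with $\lambda_9<\gamma<\lambda_5$. By \eqref{eq:eig}, $\lambda_9\ge1$ and $\lambda_p\le\lambda_9$ for $p\ne5$. We will choose $C_0\ge2$ large and then $\eta$ small. Put $\varepsilon=\eta^4/(2+3C_0)$. The law of $m_0$ is tight, so it suffices to show that the closed set
\[
\mathcal B=\{m_0\in\mathcal K:d_k(s)\le\varepsilon\text{ for all }s\ge s_0\}
\]
is null for each compact set $\mathcal K$ of initial conditions and all large $s_0$.

Take $m_0,\tilde m_0\in\mathcal B$ with $\tilde m_0-m_0=Ku_0$, where $u_0$ is antipodal and $\|u_0\|_1\le\varepsilon s_0$. Put $u=u_0+\tilde S-S$. Then
\[
\tilde m-m=Ku,\qquad u'=D\cdot Ku,\qquad D=\int_0^1g'\bigl(m+t(\tilde m-m)\bigr)\,dt.
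\]
Write $V=\|u\|_1$, $\hat u_p=\int ue^{ip\theta}d\theta$ and $z=|\hat u_5|$. No $\sigma_{k,\varphi}$ has a fifth harmonic, so
\begin{equation}\label{eq:linear}
z(s)\le3\varepsilon s\qquad(s\ge s_0).
\end{equation}
Let $\sigma^s$ be a square wave attaining $d_k(s)$ for $m$, with zero set $Z^s$. Let $I_\beta$ be the arc of radius $\eta$ about $\beta\in Z^s$, and let $I^s$ be the union of these arcs.

\emph{Step 1: $D$ concentrates at the zeros.} We claim that if $s\ge s_0$ and $V(s)\le C_0z(s)$, then for $\eta s\le r\le s$ and $\beta\in Z^s$,
\begin{equation}\label{eq:D}
r\int_{I_\beta}D(r)=2+O(\eta),\qquad r\int_{\T\setminus I^s}D(r)\le\eta.
\end{equation}
By \eqref{eq:linear}, both $S(s)$ and $\tilde S(s)$ are within $\eta^4s$ of $s\sigma^s$ in $L^1$. Since $|g|\le1$, the distance $\|S(r)-r\sigma^s\|_1$ increases with $r$, so it is at most $\eta^4s$ for all $r\le s$. For $\eta^2s\le r\le s$ it follows that $\sigma^sm(r)\ge\eta r/2$ outside $I^s$. Hence $S(r)=r(\sigma^s+O(\eta))$ there when $\eta s\le r\le s$.

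The arc $I_\beta+\pi/2$ lies outside $I^s$, and $\Pi S(r)=O(\eta^4s)$. By \eqref{eq:deriv}, $KS(r)$ has slope $r(\varsigma_\beta+O(\eta))$ on $I_\beta$. Its values there cover $[-\eta r/2,\eta r/2]$. Substituting $w=KS(r)(\theta)$ gives
\[
r\int_{I_\beta}g'(m(r))\,d\theta=(1+O(\eta))\int g'\bigl(w+m_0(\theta(w))\bigr)\,dw,
\]
where $\theta(w)=\theta(0)+O(|w|/r)$. The set $\mathcal K$ is bounded and equicontinuous, so the last integral tends uniformly to $\int g'=2$ as $s_0\to\infty$. The same bounds hold for $\tilde m$ and for convex combinations of the two solutions. This proves the first part of \eqref{eq:D}. The second follows from the Gaussian decay of $g'$.

\emph{Step 2: linearization.} Under the same assumption, put $a_\beta=\int_{I_\beta}u$ and $W=\eta V+\int_{\T\setminus I^s}|u|$. On $I_\beta$ we have $Ku=\frac12(La)_\beta+O(W)$. Also $\hat u_p=\sum_\beta a_\beta e^{ip\beta}+O(W)$, and these sums determine the real antipodal vector $a$. By \eqref{eq:D},
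\begin{equation}\label{eq:lin}
s\hat u_p'=\lambda_p\hat u_p+O(W),\qquad sV'\le C\max_p|\hat u_p|+O(W).
\end{equation}

\emph{Step 3: a forbidden cone.} Let $\mathcal U$ be the set of antipodal $v\in L^1$ satisfying
\[
|\hat v_p|<|\hat v_5|\ \ (p\ne5),\qquad\|v\|_1<2|\hat v_5|,\qquad
\int_{\operatorname{dist}(\theta,Z^{s_0})>\eta/2}|v|<\eta|\hat v_5|.
\]
This set is open and invariant under nonzero scalings. It is nonempty, since it contains a sum of narrow bumps with masses $\cos5\beta$ at the points $\beta\in Z^{s_0}$. We claim that $u(s_0)\notin\mathcal U$.

Suppose otherwise, and consider the inequalities
\begin{equation}\label{eq:cone}
|\hat u_p|<z\ \ (p\ne5),\qquad V<C_0z,\qquad sz'>\gamma z.
\end{equation}
The first two hold at $s_0$. Let $s\ge s_0$, and assume that all three hold on $[s_0,s)$. Then $V(r)\le C_0(r/s)^\gamma z(s)$ for $s_0\le r\le s$. With $r_1=\max(s_0,\eta s)$, \eqref{eq:D} gives
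\[
\int_{\T\setminus I^s}|u(s)|\le\int_{\T\setminus I^s}|u(r_1)|+C_0\eta z(s).
\]
If $r_1=\eta s$, the integral on the right is at most $V(r_1)\le C_0\eta z(s)$. If $r_1=s_0$, then $\|\sigma^s-\sigma^{s_0}\|_1\le2\varepsilon/\eta$, so $Z^s$ is within $\eta/2$ of $Z^{s_0}$ and the integral is at most $\eta z(s_0)$. In both cases $W(s)\le3C_0\eta z(s)$.

For $C_0$ large and $\eta$ small, \eqref{eq:lin} now gives, throughout $[s_0,s]$,
\[
rz'>\gamma z,\qquad r|\hat u_p|'\le\gamma z\ \ (p\ne5),\qquad rV'\le C_0\gamma z,
\]
the last two almost everywhere. Thus $z-|\hat u_p|$ and $C_0z-V$ increase, and \eqref{eq:cone} holds at $s$ and slightly beyond. It therefore holds for all $s\ge s_0$. Then $z$ grows at least like $s^\gamma$, contradicting \eqref{eq:linear}.

\emph{Step 4: $\mathcal B$ is null.} Fix $m_0\in\mathcal B$. The derivative of $u_0\mapsto u(s_0)$ at $u_0=0$ is the solution operator of $u'=g'(m)Ku$, which is invertible on the antipodal functions in $L^1$. It therefore maps into $\mathcal U$ some antipodal trigonometric polynomial $v$ with rational coefficients and $Kv\ne0$. By step 3, $m_0+tKv\notin\mathcal B$ for all small $t\ne0$.

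Thus $\mathcal B$ is a countable union of Borel sets $\mathcal B_v$, where $\mathcal B_v$ consists of the points isolated in $\mathcal B$ along the direction $Kv$. Each $\mathcal B_v$ meets every line in that direction in a countable set. The conditional law of $m_0$ on such lines is a nondegenerate Gaussian, so each $\mathcal B_v$ is null.
\end{proof}

\section{Completing the Review}

So far only $O(\sqrt n)$ voters have been reviewed. To reach all $n$, we show that the fraction of misplaced voters contracts.

Put $\eta_j=(\sqrt n/j)^{1/2}$. Call election $j$ an \emph{upset} if $|M(A_{j-1},x_j)|>\eta_jj$ and the result goes against the sign of this margin. By Hoeffding's inequality this has probability at most $\exp(-2\tau^2j/\sqrt n)$, so the expected number of upsets is $O(\sqrt n)$. Hence, for large $B$, the following event has probability as close to $1$ as we wish: every sampling error, and the number of upsets, is at most $B\sqrt n$.

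We work on this event and take $j\ge B^2\sqrt n$, so that $B\sqrt n\le\eta_jj$. The next two lemmas are deterministic, and their constants depend on neither $B$ nor $\tau$.

Fix $\varphi$ and write $\sigma=\sigma_{5,\varphi}$ and $\delta_j=\delta_j(\varphi)$. Let $w_i=1$ for a misplaced voter who was kept, $w_i=-1$ for one who was expelled, and $w_i=0$ otherwise. Put
\[
\zeta_j(\theta)=\frac\pi j\sum_{i\le j}w_i\,\kappa(\theta-\theta_i),\qquad\text{so that }|\zeta_j|\le\pi\delta_j.
\]
Let $A^*$ be the electorate that $A_j$ would be if nobody were misplaced. The excluded sectors have no first or second harmonic, so $\Psi_{A^*}(0)$ and $H_{A^*}-|A^*|\ell I$ are $O(\eta_jj)$. Also $Y_{A^*}=(j/\pi)K\sigma+O(\eta_jj)$. Whenever $\delta_j+\eta_j$ is sufficiently small, lemma~\ref{lem:margin} therefore applies to $A_j$ with $\varepsilon=C(\delta_j+\eta_j)j/n$. It gives, for every $i$,
\begin{equation}\label{eq:M}
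\frac\pi jM(A_j,x_i)=K\sigma(\theta_i)+\zeta_j(\theta_i)+O(\delta_jj/n+\eta_j).
\end{equation}
In particular, if $x_{j+1}$ becomes misplaced without an upset, then $\theta_{j+1}$ is within $O(\delta_j+\eta_j)$ of $Z$.

\begin{lem}\label{lem:crude}
For each $\Lambda>1$ there is $C_\Lambda$ such that, if $\delta_j+\eta_j$ is sufficiently small in terms of $\Lambda$, then $\delta_i\le C_\Lambda(\delta_j+\eta_j)$ for $j\le i\le\min(\Lambda j,n)$.
\end{lem}

\begin{proof}
The count $i\delta_i$ is nondecreasing. For $j\le i\le(1+b)j$ with $b\le1$, counting the new voters near $Z$ gives
\[
i\delta_i\le j\delta_j+Cb\,i\delta_i+C\eta_jj,
\]
provided \eqref{eq:M} applies at the earlier steps. Choose $b$ with $Cb\le1/2$. Then $\delta_i\le2\delta_j+2C\eta_j$, and by induction \eqref{eq:M} continues to apply. Repeat this a bounded number of times.
\end{proof}

\begin{lem}\label{lem:contract}
There are an integer $\Lambda\ge4$ and constants $c_1\in(0,1/\Lambda)$ and $C_1$ with the following property. If $j\le c_1n$ and $\delta_j(\varphi)+\eta_j\le c_1$, then for some $\varphi'$,
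\[
\delta_{\Lambda j}(\varphi')\le\tfrac12\delta_j(\varphi)+C_1\eta_j.
\]
\end{lem}

\begin{proof}
Write $\delta=\delta_j$, $\eta=\eta_j$ and $\rho=\delta+\eta$. Index the steps by $tj$ with $t\in[1,\Lambda]$, and divide this interval into $P\ge\Lambda$ equal blocks. Put
\[
e=\rho\,(\rho+j/n+1/P)+P\eta.
\]
Constants in $O(\cdot)$ are independent of $\Lambda$ and $P$. Those in $O_\Lambda(\cdot)$ may depend on $\Lambda$.

By lemma~\ref{lem:crude}, apart from upsets, all newly misplaced voters have angle within $O_\Lambda(\rho)$ of $Z$. For $\beta\in Z$, let $a_\beta(t)$ be $\pi/j$ times the sum of $w_i$ over those $j<i\le tj$ whose nearest zero is $\beta$. Then $a=O_\Lambda(\rho)$, and $a$ varies by $O_\Lambda(\rho/P+\eta)$ on each block.

The first $j$ voters contribute $O(\delta/t)$ to $\zeta_{tj}$. The kernel $\kappa$ is smooth near the differences of points of $Z$. So for $\theta$ within $O_\Lambda(\rho)$ of $\beta$, the later voters contribute $2(La(t))_\beta/t+O_\Lambda(\rho^2+\eta)$. By \eqref{eq:M}, apart from upsets, a voter at such an angle who is reviewed at time $t$ is kept or expelled according to the sign of
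\begin{equation}\label{eq:rule}
\varsigma_\beta(\theta-\beta)+\frac2t(La(t))_\beta+O(\delta/t)+O_\Lambda(e).
\end{equation}
A block of length $\Delta t$ contains $j\Delta t\,b/2\pi+O(\eta j)$ voters in any sector of angle $b$. Summing the resulting signed counts over the blocks gives
\[
a(t)=\int_1^t\bigl(La(r)+F(r)\bigr)\frac{dr}r+O_\Lambda(e)
\]
for some vector function $F=O(\delta)$. By Gronwall's inequality and variation of constants,
\[
a(t)=\int_1^t(t/r)^LF(r)\,\frac{dr}r+O_\Lambda(e).
\]

For $k=5$, \eqref{eq:eig} shows that $L\varsigma=\varsigma$ and that all other eigenvalues are below $1/2$. Let $F_0\varsigma$ be the component of $F$ along $\varsigma$, and put $\psi=\int_1^\Lambda F_0(r)r^{-2}dr=O(\delta)$. The component of the last integral along $\varsigma$ is $(t\psi+O(\delta))\varsigma$, and the rest is $O(\delta\sqrt t)$. So \eqref{eq:rule} becomes
\[
\varsigma_\beta(\theta-\beta+2\psi)+O(\delta/\sqrt t)+O_\Lambda(e).
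\]
Take $\varphi'=\varphi-2\psi$. Among the first $j$ voters, $O(\rho j)$ are misplaced for $\varphi'$. Counting by blocks again, the number among the later voters is $O(\delta\sqrt\Lambda\,j)+O_\Lambda(ej)$. Thus
\[
\delta_{\Lambda j}(\varphi')\le C\Lambda^{-1/2}\delta+C_\Lambda e.
\]
Choose $\Lambda$ with $C\Lambda^{-1/2}\le1/4$. Then choose $P$ large and $c_1$ small, so that $C_\Lambda(2c_1+1/P)\le1/4$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Fix an allowed failure probability and choose $B$ accordingly. Let $c_2>0$ be small in terms of $c_1$ and $C_1$. By lemma~\ref{lem:fluid} and theorem~\ref{thm:flow}, we can choose $T\ge\max(B^2,c_2^{-2})$ so that, for large $n$ and outside the allowed failure probability, $\delta_{j_0}(\varphi_0)\le c_2$ for $j_0=\lceil T\sqrt n\rceil$ and some $\varphi_0$.

Put $j_l=\Lambda^lj_0$, so that $\eta_{j_l}\le2^{-l}c_2$. By induction, lemma~\ref{lem:contract} gives angles $\varphi_l$ with
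\[
\delta_{j_l}(\varphi_l)\le(1+2C_1l)\,2^{-l}c_2,
\]
up to the first $l$ with $j_l>c_1n$. For large $n$, this $l$ is at least $\log n/(3\log\Lambda)$. Take $\varphi=\varphi_l$. Lemma~\ref{lem:crude}, with ratio $1/c_1$, gives $\delta_n(\varphi)\le n^{-c'}$ for some $c'\in(0,1/4]$ depending only on $\mu$. This proves (a).

At every step, at most $n^{1-c'}$ voters are misplaced for $\varphi$. So lemma~\ref{lem:margin} applies to every $A_j$ with $\varepsilon=Cn^{-c'}$, which proves (c).

Finally, for $j\ge n^{1-c'/2}$ we have $\delta_j+\eta_j=O(n^{-c'/2})$. By \eqref{eq:M}, $M(A_j,x_i)$ then has the sign of $\sigma(\theta_i)$ unless $\theta_i$ is within $O(n^{-c'/2})$ of $Z$. There are $O(n^{1-c'/2})$ such voters. This proves (b), and any $c<c'/2$ serves for all three parts.
\end{proof}

\section{Discussion}

The instability in \cite{ln} for general social choice functions comes from a majority that hands power to a single voter. In theorem~\ref{thm:main}, each motion removes only one person, nobody controls the agenda, and the population is a sample from a distribution with a core. In this setting, these safeguards do not protect the franchise. The electorate builds a class of outsiders out of sampling noise, and the final policy is asymptotically the one that universal suffrage would have chosen.

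The exclusion is also firm. By \eqref{eq:M}, a voter in the middle of an excluded sector faces a margin of about $-n/10$ in an electorate of about $n/2$. She would lose a vote on readmission by $60\%$ to $40\%$. Her distance from the center is irrelevant, so moderates and extremists are excluded at the same rate.

\section{Future Work}

Theorem~\ref{thm:main} does not cover exactly full turnout. Section 7 works for $\tau=1$, but in section 6 the function $g$ would become the sign function, and our argument uses its smoothness. The empty disc ensures that the median stays away from individual voters. We expect that both restrictions can be removed, but we have not proved this.

Theorem~\ref{thm:static} suggests asking whether reviews of asymmetric populations also prefer five factions to nine or more. Other rules, including the yolk used in \cite{ln}, respond differently to the removal of a voter and need their own analysis. In higher dimensions, the first task is to find the analogue of theorem~\ref{thm:rigid} on the sphere.

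\begin{thebibliography}{99}

\bibitem{bms} S. Barber\`a, M. Maschler and J. Shalev. Voting for voters: a model of electoral evolution. \emph{Games and Economic Behavior}, 37:40--78, 2001.

\bibitem{roberts} K. Roberts. Dynamic voting in clubs. \emph{Research in Economics}, 69:320--335, 2015.

\bibitem{aes} D. Acemoglu, G. Egorov and K. Sonin. Dynamics and stability of constitutions, coalitions, and clubs. \emph{American Economic Review}, 102:1446--1476, 2012.

\bibitem{alon} N. Alon, M. Feldman, Y. Mansour, S. Oren and M. Tennenholtz. Dynamics of evolving social groups. \emph{ACM Transactions on Economics and Computation}, 7(3):14, 2019.

\bibitem{sv} M. Suzuki and A. Vetta. How many Freemasons are there? The consensus voting mechanism in metric spaces. arXiv:2005.12505, 2020.

\bibitem{plott} C. R. Plott. A notion of equilibrium and its possibility under majority rule. \emph{American Economic Review}, 57:787--806, 1967.

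\bibitem{mckelvey} R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. \emph{Journal of Economic Theory}, 12:472--482, 1976.

\bibitem{ln} V. Lageschulte and J. Nishimura. Disenfranchisement in spatial voting games. arXiv:2611.18468, 2026.

\bibitem{rubin} B. Rubin. Inversion and characterization of the hemispherical transform. \emph{Journal d'Analyse Math\'ematique}, 77:105--128, 1999.

\bibitem{hopfield} J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{Proceedings of the National Academy of Sciences}, 81:3088--3092, 1984.

\bibitem{smk} B. Swenson, R. Murray and S. Kar. On best-response dynamics in potential games. arXiv:1707.06465, 2017.

\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

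\end{thebibliography}

\end{document}
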